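# A short proof of polynomial convergence for the commutative class of primal-dual algorithms on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Schmieta and Alizadeh on the iteration complexity of feasible path-following algorithms over symmetric cones, for search directions in the commutative class. Such a direction is an infinitesimal automorphism of the cone plus a centering term. Completing a square then gives one identity that controls the step in all three standard neighborhoods of the central path. The condition number in the original theorem never enters. For a cone of rank $r$, fixed algorithm parameters, and a strictly feasible starting point in the chosen neighborhood, every choice of commutative directions reduces the duality gap by a factor $\epsilon$ in $O(\sqrt r\log\epsilon^{-1})$ short steps, or in $O(r\log\epsilon^{-1})$ semi-long or long steps. For the long-step $XS$ and $SX$ methods this improves the earlier bound $O(r^{1.5}\log\epsilon^{-1})$.

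## 1. Introduction

This article gives a simpler proof of the main result of Schmieta and Alizadeh [SA03, Theorem 37]. We first describe that result and its background, and then explain how our argument differs.

Let $\mathcal K$ be a symmetric cone of rank $r$, and consider the primal-dual pair

$$
\min\{\langle c,x\rangle : Ax=b,\ x\in\mathcal K\},\qquad
\max\{b^Ty : A^Ty+s=c,\ s\in\mathcal K\}. \tag{1}
$$

A path-following algorithm takes damped Newton steps while keeping its iterates in a neighborhood of the central path. The Newton direction depends on a scaling of the variables. The *commutative class* consists of the directions for which the scaled primal and dual variables commute. It contains the Nesterov-Todd (NT), $XS$ and $SX$ directions.

The first primal-dual methods for general symmetric cones are due to Nesterov and Todd [NT97], and Faybusovich [Fay97] developed their Jordan algebraic treatment. Monteiro and Zhang [MZ98] introduced and analyzed the commutative class in semidefinite programming, and Tsuchiya [Tsu99] treated the NT and $XS$ directions for second-order cones. Schmieta and Alizadeh covered all symmetric cones. They proved the bound $O(\kappa\sqrt r\log\epsilon^{-1})$ for the short-step algorithm, and $O(\kappa r\log\epsilon^{-1})$ for the semi-long- and long-step algorithms. Here $\kappa^2$ bounds the condition number of an operator attached to the scaling. For the long-step $XS$ and $SX$ methods their bound is $O(r^{1.5}\log\epsilon^{-1})$, as in [Mon97, MZ98]. Muramatsu [Mur02] studied further members of the class. Rangarajan [Ran06] extended the analysis to infeasible iterates and proved a Jordan algebraic Lyapunov lemma along the way. Short-step bounds without $\kappa$ are known for suitable parameters, even for noncommutative directions, in semidefinite programming [Mon98] and for cones derived from associative algebras [SA01].

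The proof in [SA03] estimates the Jordan product of the new primal and dual points, although the neighborhoods are defined through a different element. It therefore needs:

- three inequalities comparing these two elements (Lemma 30 there);
- a continuity argument showing that the new point is interior (in Lemma 32);
- condition number estimates for the product of the two directions (Lemmas 33, 34 and 36).

It also develops a similarity theorem through the decomposition into simple algebras (Proposition 21) and a simultaneous diagonalization theorem (Theorem 27). A comparison of the first kind is still used in recent work; see [YY26, Lemma 4.2].

We need none of these. We observe that, after scaling, every commutative direction has the form

$$
\Delta x=z\circ x,\qquad \Delta s=-z\circ s+(\sigma\mu x^{-1}-s)
$$

for a single element $z$. The terms containing $z$ are tangent to a change of scaling, which does not affect centrality. Completing a square turns them into a product of quadratic representations and a second-order remainder. The remainder lies in the cone, so its trace bounds its norm, and this trace is estimated by the Cauchy-Schwarz inequality.

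The resulting bounds hold for all feasible short-, semi-long- and long-step algorithms in the commutative class, and they do not contain $\kappa$. They therefore imply the theorem of [SA03]. To our knowledge, the $O(r\log\epsilon^{-1})$ bound for the feasible long-step algorithm with $XS$ or $SX$ directions is new, even in semidefinite programming.

Several ingredients are not ours. The formula for the duality gap, and the sum $E$ in Lemma 6 with its estimates, come from the classical analysis [MZ98, SA03]. We reprove them in a few lines. Spectral invariance under scaling was studied by Sturm [Stu00]. Our short derivation of the invariance uses the standard fact that an automorphism of the cone fixing the identity is orthogonal, as does Permenter [Per20]. Moving iterates by automorphisms is the basis of the algorithms in [Per20] and [XA11]. Here the algorithm is unchanged, and automorphisms appear only in its analysis.

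In §2 we recall textbook facts on Euclidean Jordan algebras, which are the only results we use without proof, and we derive two short lemmas. In §3 we analyze the Newton step and prove the theorem.

## 2. Euclidean Jordan algebras

Our reference is Faraut and Korányi [FK94]. Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $\mathcal K$. Every symmetric cone arises in this way.

Each $a\in\mathcal J$ has a spectral decomposition $a=\sum_{i=1}^r\lambda_ic_i$, where $c_1,\dots,c_r$ is a Jordan frame. Powers of $a$ are defined through the eigenvalues $\lambda_i$, and $\operatorname{tr}a=\sum\lambda_i$. The inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$ satisfies $\langle a\circ b,c\rangle=\langle a,b\circ c\rangle$. The cone $\mathcal K$ is self-dual and consists of the elements with nonnegative eigenvalues. We write $a\succeq b$ if $a-b\in\mathcal K$, and $a\succ b$ if $a-b\in\operatorname{Int}\mathcal K$.

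Put $\|a\|_F=(\sum\lambda_i^2)^{1/2}$ and $\|a\|_2=\max|\lambda_i|$. From the eigenvalues we read off

$$
\|a\|_2\le\|a\|_F,\qquad \|a^2\|_F\le\|a\|_F^2,\qquad \|a\|_F\le\operatorname{tr}a\ \text{ if }a\succeq0. \tag{2}
$$

Define the self-adjoint operators $L(a)b=a\circ b$ and $Q_a=2L(a)^2-L(a^2)$. The second is the *quadratic representation* of $a$. Expanding its definition gives, for real $t$,

$$
Q_{te-a}=t^2I-2tL(a)+Q_a. \tag{3}
$$

**Proposition 1** ([FK94, Chapters II–IV]). *Let $a,b\in\mathcal J$.*

1. *$Q_{Q_ab}=Q_aQ_bQ_a$.*
2. *$Q_a\mathcal K\subseteq\mathcal K$. If $a$ is invertible, then $Q_a^{-1}=Q_{a^{-1}}$, the map $Q_a$ preserves $\operatorname{Int}\mathcal K$, and $(Q_ab)^{-1}=Q_{a^{-1}}b^{-1}$ for invertible $b$.*
3. *A Jordan frame $c_1,\dots,c_r$ determines an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$ with $c_i\in\mathcal J_{ii}$. For $a=\sum\lambda_ic_i$, the operators $L(a)$ and $Q_a$ act on $\mathcal J_{ij}$ as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$.*

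By part 3, the operator norm of $Q_a$ is $\|a\|_2^2$. The same part shows that, for $x\succ0$, the operators $L(x)$ and $Q_{x^{1/2}}$ are positive definite and commute. They agree on the span of a Jordan frame of $x$, and

$$
Q_{x^{1/2}}^2=Q_x,\qquad Q_{x^{1/2}}L(x^{-1})=Q_{x^{-1/2}}L(x). \tag{4}
$$

*Example 1 (Symmetric matrices).* Here $X\circ Y=(XY+YX)/2$ and $Q_XY=XYX$, and $\mathcal K$ is the cone of positive semidefinite matrices. Identity (3) is the expansion of $(tI-X)Y(tI-X)$. □

### 2.1. Products of quadratic representations

Throughout, $\rho$ denotes any one of the three functions

$$
\rho_F(a)=\|a\|_F,\qquad
\rho_2(a)=\min\{t\ge0:-te\preceq a\preceq te\}=\|a\|_2,\qquad
\rho_{-\infty}(a)=\min\{t\ge0:-te\preceq a\}.
$$

Each is subadditive and satisfies

$$
\rho(a)\le\|a\|_F,\qquad a\succeq-\rho(a)e. \tag{5}
$$

A *$Q$-product* is an operator $T=Q_{a_1}\cdots Q_{a_k}$. It maps $\mathcal K$ into $\mathcal K$. Since $Q_{te}=t^2I$, nonnegative multiples of $Q$-products are $Q$-products. We call $T$ *invertible* if all the $a_i$ are invertible, in which case $T^{-1}$ is also a $Q$-product.

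**Lemma 2.** *Every $Q$-product $T$ satisfies $\rho(Ta)\le\|Te\|_2\,\rho(a)$. If $T$ is invertible and $Te=e$, then $\rho(Ta)=\rho(a)$.*

*Proof.* For $\rho_2$ and $\rho_{-\infty}$, apply $T$ to the inequalities in the definition and use $Te\preceq\|Te\|_2e$. For $\rho_F$, repeated use of Proposition 1(1) gives $TT^*=Q_{Te}$, so the operator norm of $T$ is $\|Te\|_2$. The second statement follows by applying the first to $T$ and to $T^{-1}$. □

### 2.2. Operator commutativity

Elements $x$ and $s$ *operator commute* if $L(x)L(s)=L(s)L(x)$.

**Lemma 3.** *If $x\succ0$ and $s$ operator commute, then $Q_{x^{1/2}}s=x\circ s$.*

*Proof.* We have $L(x^2)s=L(s)L(x)x=L(x)L(s)x=L(x)^2s$, and hence $Q_xs=L(x)^2s$. By (4), this says that

$$
(L(x)+Q_{x^{1/2}})(L(x)-Q_{x^{1/2}})s=0.
$$

The first factor is positive definite. □

## 3. Newton directions in the commutative class

In (1), let $A:\mathcal J\to\mathbb R^m$ be surjective, with adjoint $A^T$. For $x\succ0$ and $s\in\mathcal J$ put

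$$
\mu=\langle x,s\rangle/r,\qquad w=Q_{x^{1/2}}s,
$$

so that $\operatorname{tr}w=r\mu$. Fix $\gamma\in(0,1)$. We call the pair $(x,s)$ *well centered* if $x,s\succ0$ and $\rho(w-\mu e)\le\gamma\mu$. The neighborhood $\mathcal N_\rho(\gamma)$ consists of the triples $(x,y,s)$ that are feasible for (1) and have $(x,s)$ well centered. Since $\lambda_{\min}(w)\le\mu$, we have $\rho_{-\infty}(w-\mu e)=\mu-\lambda_{\min}(w)$. Thus the three choices of $\rho$ give exactly the neighborhoods $\mathcal N_F$, $\mathcal N_2$ and $\mathcal N_{-\infty}$ of [SA03].

The three algorithms use the following parameters. The last column defines a number $\nu$ needed in the analysis.

| Algorithm | $\rho$ | Centering parameter | $\nu$ |
|---|---|---|---|
| short-step | $\rho_F$ | $\sigma=1-\delta/\sqrt r$, with $\delta\in(0,1)$ | $1$ |
| semi-long-step | $\rho_2$ | $\sigma\in(0,1)$ | $r$ |
| long-step | $\rho_{-\infty}$ | $\sigma\in(0,1)$ | $r$ |

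We fix one row of the table and set

$$
\eta^2=\frac{8\nu}{(1-\gamma)^2},\qquad \alpha^*=\frac{\gamma\sigma}{7\eta^2}, \tag{6}
$$

with $\eta>0$. Note that $\eta\ge1$.

For invertible $p\in\mathcal J$, write $\tilde x=Q_px$ and $\tilde s=Q_{p^{-1}}s$. The Newton direction with scaling $p$ at a point of $\mathcal N_\rho(\gamma)$ is the solution of

$$
A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad
(Q_p\Delta x)\circ\tilde s+\tilde x\circ(Q_{p^{-1}}\Delta s)=\sigma\mu e-\tilde x\circ\tilde s. \tag{7}
$$

It belongs to the *commutative class* if $\tilde x$ and $\tilde s$ operator commute. We write $x(\alpha)=x+\alpha\Delta x$, define $y(\alpha)$ and $s(\alpha)$ likewise, and put $\mu(\alpha)=\langle x(\alpha),s(\alpha)\rangle/r$.

The next lemma lets us test centrality in any convenient coordinates.

**Lemma 4.** *Suppose that $x\succ0$ and $\mu=\langle x,s\rangle/r>0$. Let $R$ be an invertible $Q$-product with $Rx^{-1}=e$. Then $(x,s)$ is well centered if and only if $\rho(Rs-\mu e)\le\gamma\mu$.*

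*Proof.* The $Q$-product $RQ_{x^{-1/2}}$ fixes $e$ and sends $w$ to $Rs$. By Lemma 2, $\rho(Rs-\mu e)=\rho(w-\mu e)$. If this number is at most $\gamma\mu$, then (5) gives $w\succeq(1-\gamma)\mu e$, and so $s=Q_{x^{-1/2}}w\succ0$. □

Since $\langle\tilde x,\tilde s\rangle=\langle x,s\rangle$, the choice $R=Q_{\tilde x^{1/2}}Q_{p^{-1}}$ shows that $(x,s)$ is well centered if and only if $(\tilde x,\tilde s)$ is. This holds for every pair, including the pairs $(x(\alpha),s(\alpha))$. In analyzing one step we may therefore pass to the scaled problem, with data $AQ_{p^{-1}}$, $b$ and $Q_{p^{-1}}c$. We may also divide $c,y,s,\Delta y,\Delta s$ by $\mu$.

Accordingly, in Lemmas 5–7 we assume that $(x,y,s)\in\mathcal N_\rho(\gamma)$, that $p=e$ and $\mu=1$, and that $x$ and $s$ operator commute. By Lemma 3 and (5),

$$
x\circ s=w\succeq(1-\gamma)e,\qquad s=Q_{x^{-1/2}}w\succeq(1-\gamma)x^{-1}. \tag{8}
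$$

**Lemma 5.** *System (7) has a unique solution. With $z=L(x)^{-1}\Delta x$, it satisfies*

$$
\Delta x=z\circ x,\qquad \Delta s=\sigma x^{-1}-s-z\circ s, \tag{9}
$$

$$
\langle z\circ x,z\circ s\rangle=\langle z,\sigma e-w\rangle,\qquad \mu(\alpha)=1-\alpha+\alpha\sigma. \tag{10}
$$

*Proof.* By commutativity, $\Delta x\circ s=L(s)L(x)z=x\circ(z\circ s)$. The last equation of (7) thus reads

$$
x\circ(z\circ s+\Delta s)=x\circ(\sigma x^{-1}-s),
$$

and cancelling $L(x)$ gives (9). The first two equations of (7) give $\langle\Delta x,\Delta s\rangle=0$, and substituting (9) yields the first part of (10). The trace of the last equation of (7) is $\langle\Delta x,s\rangle+\langle x,\Delta s\rangle=(\sigma-1)r$, which yields the second part.

For the homogeneous system, the same computation gives $\Delta s=-z\circ s$ and $\langle z,L(x)L(s)z\rangle=0$. A product of commuting positive definite operators is positive definite, so $z=0$. Then $\Delta x=\Delta s=0$, and $\Delta y=0$ because $A$ is surjective. Hence the square system (7) is nonsingular. □

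### 3.1. Bounds for the step

Let $u=Q_{x^{-1/2}}\Delta x$. By (4) and (9),

$$
u=Q_{x^{-1/2}}(z\circ x)=Q_{x^{1/2}}(z\circ x^{-1}). \tag{11}
$$

**Lemma 6.** *Each of $\langle x,Q_zs\rangle$, $\langle x,Q_zx^{-1}\rangle$ and $\|u\|_F^2$ is at most $\eta^2$.*

*Proof.* For $a\in\mathcal J$, the definition of $Q_z$ gives

$$
q(a):=2\langle z\circ x,z\circ a\rangle=\langle x,Q_za\rangle+\langle z^2,x\circ a\rangle.
$$

In particular, by (8) and (11),

$$
q(s)=\langle x,Q_zs\rangle+\langle z^2,w\rangle,\qquad
q(x^{-1})=\langle x,Q_zx^{-1}\rangle+\langle z^2,e\rangle=2\|u\|_F^2.
$$

The four inner products are nonnegative. Comparing them termwise by (8) gives $(1-\gamma)q(x^{-1})\le q(s)$. It therefore suffices to prove that $q(s)\le(1-\gamma)\eta^2$.

Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $w$. Put $g=\sigma w^{-1}-e$ and

$$
E=\langle g,L(w)g\rangle=\sum_{i=1}^r\frac{(\sigma-\lambda_i)^2}{\lambda_i}.
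$$

By (10) and the Cauchy-Schwarz inequality for the positive definite operator $L(w)$,

$$
q(s)=2\langle z,L(w)g\rangle\le2\sqrt{\langle z^2,w\rangle E}\le2\sqrt{q(s)E}.
$$

Hence $q(s)\le4E$.

Now $\lambda_i\ge1-\gamma$ and $\sum\lambda_i=r$. For the short-step algorithm, these give

$$
(1-\gamma)E\le\sum(\lambda_i-\sigma)^2=\sum(\lambda_i-1)^2+r(1-\sigma)^2\le\gamma^2+\delta^2\le2.
$$

For the other two algorithms, $E\le\sum(\lambda_i^{-1}+\lambda_i)\le2r/(1-\gamma)$. In all cases $q(s)\le8\nu/(1-\gamma)=(1-\gamma)\eta^2$. □

**Lemma 7.** *If $0\le\alpha\le\alpha^*$, then $(x(\alpha),y(\alpha),s(\alpha))\in\mathcal N_\rho(\gamma)$.*

*Proof.* The linear constraints are preserved by (7). Put $\tau=1-\alpha$ and $v=e+\alpha u$. By (6) and Lemma 6, $\tau\ge\frac12$ and $\alpha\|u\|_2\le\alpha\eta<1$. Thus $0\prec v\preceq2e$, and $x(\alpha)=Q_{x^{1/2}}v\succ0$. The invertible $Q$-product $R=Q_{v^{1/2}}Q_{x^{1/2}}$ sends $x(\alpha)^{-1}=Q_{x^{-1/2}}v^{-1}$ to $e$. By Lemma 4, it remains to show that

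$$
\rho\big(Rs(\alpha)-\mu(\alpha)e\big)\le\gamma\mu(\alpha).
$$

By (9), $s(\alpha)=(\tau I-\alpha L(z))s+\alpha\sigma x^{-1}$. Completing the square by (3) gives

$$
R\,(\tau I-\alpha L(z))\,Q_{x^{-1/2}}=T-P,
$$

where $T$ and $P$ are the $Q$-products

$$
T=\frac1\tau\,R\,Q_{\tau e-\alpha z/2}\,Q_{x^{-1/2}},\qquad
P=\frac{\alpha^2}{4\tau}\,R\,Q_z\,Q_{x^{-1/2}}.
$$

Since $s=Q_{x^{-1/2}}w$ and $Rx^{-1}=v$, we obtain

$$
Rs(\alpha)=(T-P)w+\alpha\sigma v.
$$

Next we use (11) and the fact that $u$ and $v$ have a common Jordan frame:

$$
(T-P)e=Q_{v^{1/2}}(\tau e-\alpha u)=(e+\alpha u)\circ(\tau e-\alpha u)=\tau e-\alpha^2(u+u^2). \tag{12}
$$

Together with $\mu(\alpha)=\tau+\alpha\sigma$, these two equations give the identity

$$
Rs(\alpha)-\mu(\alpha)e=T(w-e)+Pe-Pw-\alpha^2(1-\sigma)u-\alpha^2u^2. \tag{13}
$$

Each of the last four terms has Frobenius norm at most $\alpha^2\eta^2$. For the terms containing $u$, this follows from (2), Lemma 6 and $\eta\ge1$. For the other two, let $a\in\{w,e\}$. Then $Pa\succeq0$, and $v\preceq2e$ and $\tau\ge\frac12$ give

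$$
\|Pa\|_F\le\operatorname{tr}Pa
=\frac{\alpha^2}{4\tau}\langle v,Q_{x^{1/2}}Q_zQ_{x^{-1/2}}a\rangle
\le\alpha^2\langle x,Q_zQ_{x^{-1/2}}a\rangle\le\alpha^2\eta^2.
$$

The last inequality is Lemma 6, because $Q_{x^{-1/2}}a$ is $s$ or $x^{-1}$.

The same bounds in (12) show that $\|Te\|_2\le\tau+3\alpha^2\eta^2$. We now apply Lemma 2 to the first term of (13), and (5) to the others. Since $\rho(w-e)\le\gamma$ and $7\alpha\eta^2\le\gamma\sigma$,

$$
\rho\big(Rs(\alpha)-\mu(\alpha)e\big)\le\gamma(\tau+3\alpha^2\eta^2)+4\alpha^2\eta^2
\le\gamma\tau+7\alpha^2\eta^2\le\gamma(\tau+\alpha\sigma)=\gamma\mu(\alpha).\qquad\square
$$

### 3.2. The path-following algorithm

We now drop the normalization. The algorithm of [SA03, §3.2] runs as follows.

1. Fix $\epsilon,\gamma\in(0,1)$ and a row of the table. Start from a point $(x^0,y^0,s^0)\in\mathcal N_\rho(\gamma)$.
2. While $\mu_k=\langle x^k,s^k\rangle/r$ exceeds $\epsilon\mu_0$:
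   - (a) pick any invertible $p$ for which $Q_px^k$ and $Q_{p^{-1}}s^k$ operator commute;
   - (b) solve (7) at the current point;
   - (c) move along the solution by the largest step $\alpha_k$ for which the new point lies in $\mathcal N_\rho(\gamma)$.

The proof below applies equally to any other rule that stays in $\mathcal N_\rho(\gamma)$ and takes $\alpha_k\ge\alpha^*$.

**Theorem 8.** *Let $\mathcal K$ be any symmetric cone of rank $r$, and let the algorithm start in $\mathcal N_\rho(\gamma)$. For every choice of the commutative scalings in step (a), it stops after at most*

$$
\left\lceil\frac{56\,\nu}{\gamma(1-\gamma)^2\,\sigma(1-\sigma)}\,\log\epsilon^{-1}\right\rceil
$$

*iterations. For fixed $\gamma$ and $\delta$, the short-step algorithm thus takes $O(\sqrt r\log\epsilon^{-1})$ iterations. For fixed $\gamma$ and $\sigma$, the semi-long- and long-step algorithms take $O(r\log\epsilon^{-1})$ iterations.*

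*Proof.* Lemma 7 gives $\alpha_k\ge\alpha^*$. By (10),

$$
\mu_{k+1}=(1-\alpha_k(1-\sigma))\mu_k\le\exp(-\alpha^*(1-\sigma))\,\mu_k.
$$

Substituting $\alpha^*=\gamma(1-\gamma)^2\sigma/(56\nu)$ proves the bound. In the short-step case, $\nu=1$ and $\sigma(1-\sigma)\ge\delta(1-\delta)/\sqrt r$. In the other cases, $\nu=r$. □

**Corollary 9** ([SA03, Theorem 37]). *In the setting of Theorem 8, let $G=L(\tilde s)^{-1}L(\tilde x)$, and suppose that $\sqrt{\lambda_{\max}(G)/\lambda_{\min}(G)}\le\kappa$ at every iteration. Then the short-step algorithm takes $O(\kappa\sqrt r\log\epsilon^{-1})$ iterations, and the other two take $O(\kappa r\log\epsilon^{-1})$.*

*Proof.* Necessarily $\kappa\ge1$. □

The NT, $XS$ and $SX$ directions use scalings with $\tilde x=\tilde s$, $\tilde s=e$ and $\tilde x=e$, respectively. The next statement contains Corollaries 38 and 39 of [SA03], and lowers the exponent in their long-step bound for $XS$ and $SX$ from $1.5$ to $1$.

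**Corollary 10.** *In the setting of Theorem 8, the NT, $XS$ and $SX$ methods each take*

- *$O(\sqrt r\log\epsilon^{-1})$ iterations with short steps;*
- *$O(r\log\epsilon^{-1})$ iterations with semi-long or long steps.*

*Proof.* In each case $\tilde x$ and $\tilde s$ operator commute. □

## 4. Conclusion

The analysis of the commutative class reduces to the representation (9), one application of the Cauchy-Schwarz inequality, and the identity (13). The argument is the same for every symmetric cone, including the exceptional one. It shows that the condition number of $G$ can be dropped from the iteration bounds of [SA03]. We have not tried to optimize the constants.

We have treated only feasible iterates and commutative directions. Commutativity enters through Lemmas 3 and 5. Without it, formula (9) for $\Delta s$ acquires the additional term $L(x)^{-1}\big(L(x)L(s)-L(s)L(x)\big)z$. Our argument therefore does not settle the question in [SA03] about the $XS+SX$ method.
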